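# RKHS norm over-estimation by counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian optimization (BO) needs an upper bound on the norm of the unknown reward function in a reproducing kernel Hilbert space (RKHS). Tokmak et al. (2025a) compute such a bound from random functions and certify it through the sampling-and-discarding theory of scenario optimization. We prove their main theorem, with the same hypotheses and constants, by comparing two counts. The proof uses no optimization theory, no beta distribution, no comparison between binomial laws, and no separate treatment of ties. The theorem concerns their algorithm as printed. Their appendix works with a different last step, a running minimum. We show that the statement is false for that variant and give guarantees that do hold for it.

## 1 INTRODUCTION

An algorithm that tunes a controller on hardware has to judge an experiment safe before running it. Methods such as SafeOpt (Sui et al., 2015) base this judgment on confidence intervals whose width depends on the RKHS norm of the reward function. That norm is rarely known, and a value that is too small can make an unsafe experiment look safe.

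Tokmak et al. (2025a), which we call *the source*, estimate the norm by drawing random functions that fit the data and discarding those with the largest norms. Their main result, Theorem 1, says that the estimate is a probably approximately correct (PAC) upper bound. Its proof sets up a convex program, checks five conditions, distinguishes three cases, and invokes the general theorem of Campi and Garatti (2011). Results on scalar tolerance limits offer shorter routes. These pass through either the beta law of an order statistic or an analysis of atoms followed by a lemma on binomial tails.

**Contribution.** We give a complete proof that needs none of these steps. A single equivalence represents the sampled norms by uniform variables and also counts how many of them exceed any threshold. The theorem then follows from one line of inequalities. The representation and the underlying tolerance inequality are classical, and Section 4 says exactly what our argument saves. We also resolve a discrepancy between the source's algorithm and its appendix.

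## 2 PROBLEM SETTING AND PRELIMINARIES

We need only the part of the safe BO setting that enters the norm estimate.

**Problem setting.** Let $k$ be a kernel on $\mathcal A\subseteq\mathbb R^n$ with RKHS $H_k$ and norm $\|\cdot\|_k$, and let $f\in H_k$ be the reward function. At iteration $t$, the data are the inputs $a_{1:t}$ and the measurements $y_s=f(a_s)+\epsilon_s$ for $s\le t$. Given these data, one draws random functions $\rho_{t,1},\dots,\rho_{t,m}\in H_k$. We write
$$
X_0=\|f\|_k,\qquad X_j=\|\rho_{t,j}\|_k\quad(1\le j\le m),
$$
and denote the sorted values of $X_1,\dots,X_m$ by $X_{(1)}\le\dots\le X_{(m)}$. The task is to bound $X_0$ from above.

**Counting.** The number of sampled norms above a threshold $b$ is
$$
N(b)=\#\{j\in\{1,\dots,m\}:X_j>b\}.
$$
For $\gamma\in(0,1)$, the probability of at most $\ell$ successes in $m$ independent trials with success probability $\gamma$ is
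$$
\Phi(\ell)=\sum_{i=0}^{\ell}\binom mi\gamma^i(1-\gamma)^{m-i}.
$$

## 3 NORM OVER-ESTIMATION BY COUNTING

We recall the estimator (Section 3.1), prove its guarantee (Section 3.2), and then examine the running minimum (Section 3.3).

### 3.1 The estimator

The following procedure is Algorithm 3 of the source in our notation. Its input $R_t$ is a preliminary estimate computed from the data, for which the source uses a recurrent neural network.

> **Algorithm 1** (Tokmak et al., 2025a).
>
> *Input:* $\gamma,\kappa\in(0,1)$, $R_t\in\mathbb R$, $B_{t-1}\in[0,\infty]$, and $X_1,\dots,X_m$.
>
> 1. Find the largest $\ell\in\{1,\dots,m-1\}$ with $\Phi(\ell)\le\kappa$ and $R_t<X_{(m-\ell)}$, and set $\widehat B_t=X_{(m-\ell)}$. If there is no such $\ell$, set $\widehat B_t=R_t$.
> 2. Return $B_t=\max\{\widehat B_t,B_{t-1}\}$.

The source's pseudocode leaves the case $X_{(m-1)}\le R_t<X_{(m)}$ unspecified. We keep $R_t$ there. Any larger choice, such as $X_{(m)}$, inherits the guarantee.

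**Remark 1.** Step 2 is the printed update. Combined with the source's initialization $B_0=\infty$, it would make the guarantee trivial. We do not exploit this. Our proof covers every value of $B_{t-1}$, including $B_{t-1}=0$, for which the output is the fresh estimate $\widehat B_t$.

### 3.2 Theoretical analysis

We adopt the two assumptions of the source, although our proof uses only the second.

**Assumption 1.** The kernel is nonnegative, continuous, symmetric, and positive definite. With respect to some filtration, the inputs are predictable, and the noise is adapted and conditionally $\sigma$-sub-Gaussian.

**Assumption 2.** For each $t$, conditionally on $a_{1:t},y_{1:t}$, the norms $X_0,X_1,\dots,X_m$ are independent and have a common law $\mathbb P$ on $[0,\infty)$.

Throughout this subsection, we fix $t$ and condition on the data. The probability that a threshold $b\in[0,\infty]$ under-estimates the norm is
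$$
V(b)=\mathbb P[X_0>b].
$$
As in Appendix F.1 of the source, *confidence* refers to the law $\mathbb P^m$ of the sampled norms, and *probability* refers to the law $\mathbb P$ of $X_0$.

**Theorem 1** (RKHS norm over-estimation; Tokmak et al., 2025a). *Let Assumptions 1 and 2 hold, and let $t\ge1$, $\gamma,\kappa\in(0,1)$, and $m\in\mathbb N$ satisfy*
$$
(1-\gamma)^{m-1}\bigl(1+\gamma(m-1)\bigr)\le\kappa. \tag{1}
$$
*Then, whatever the inputs $R_t$ and $B_{t-1}$, the output of Algorithm 1 satisfies*
$$
\mathbb P^m[V(B_t)\le\gamma]\ge1-\kappa .
$$
*That is, $\|f\|_k\le B_t$ holds with probability at least $1-\gamma$, with confidence at least $1-\kappa$.*

*Proof.* Let $r$ be the largest $\ell$ with $\Phi(\ell)\le\kappa$. Condition (1) reads $\Phi(1)\le\kappa$, and $\Phi(m)=1$, so $1\le r<m$. Step 1 either selects some $\ell\le r$, or rejects $\ell=1$ and keeps $R_t\ge X_{(m-1)}$. Step 2 cannot lower the estimate. Hence $N(B_t)\le r$, and it suffices to show that the event
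$$
E=\{\text{some } b\ge0 \text{ has } V(b)>\gamma \text{ and } N(b)\le r\}
$$
has probability at most $\kappa$. This event involves only $X_1,\dots,X_m$.

The function $V$ is nonincreasing, right-continuous, and tends to zero. For $u\in(0,1)$, the set $\{b\ge0:V(b)\le u\}$ is therefore a closed half-line $[Q(u),\infty)$. In other words,
$$
Q(u)>b\iff u<V(b). \tag{2}
$$
Let $U_1,\dots,U_m$ be independent and uniform on $(0,1)$. By (2), $Q(U_j)$ exceeds $b$ with probability $V(b)$, so we may take $X_j=Q(U_j)$. If $b$ witnesses $E$, then (2) gives
$$
\#\{j:U_j\le\gamma\}\;\le\;\#\{j:U_j<V(b)\}\;=\;N(b)\;\le\;r. \tag{3}
$$
The left side counts the successes in $m$ independent trials with success probability $\gamma$. Thus $\mathbb P^m[E]\le\Phi(r)\le\kappa$. $\square$

The event $E$ is measurable, because right-continuity lets us restrict $b$ to the rationals.

**Remark 2.** The proof also covers a conservative sampler. Suppose that the norms are independent and that $X_j$ has a tail function $V_j\ge V$ for $1\le j\le m$. Constructing $X_j$ from $V_j$ turns the equality in (3) into "$\le$", and the conclusion is unchanged.

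### 3.3 Running minimum

Appendix F of the source replaces the maximum in Step 2 by a minimum, which is presumably what was intended. With $B_0=\infty$, the output becomes
$$
B_t^{\min}=\min_{1\le s\le t}\widehat B_s .
$$
Case III of the source's proof argues that an earlier estimate may be retained because it was already PAC. However, the earlier estimate is retained precisely when it is the smaller one, and this selection favors under-estimates. The next result shows that no proof can close this gap. We write $\Pr$ for probability over the whole run.

**Proposition 1** (Loss of confidence). *Let $\gamma,\kappa,m$ satisfy (1), and let $r$ be the largest $\ell$ with $\Phi(\ell)\le\kappa$. There is an instance satisfying Assumptions 1 and 2, with the same law $\mathbb P$ at every iteration, in which*
$$
\Pr[V(B_t^{\min})\le\gamma]=(1-\Phi(r))^t\qquad\text{for all }t\ge1 .
$$
*This confidence tends to zero. If $\kappa=\Phi(1)$, it is below $1-\kappa$ for every $t\ge2$.*

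*Proof.* (Idea) When the data are uninformative, the fresh estimates are independent, and the minimum fails as soon as one of them does. The details are in Appendix A.1. $\square$

The running minimum can still be used if the error budget is spread over the iterations.

**Corollary 1** (Guarantees for the running minimum). *Let Assumptions 1 and 2 hold, and let iteration $s$ use deterministic parameters $\gamma_s,\kappa_s,m_s$ satisfying (1). For every $T\in\mathbb N\cup\{\infty\}$,*
$$
\Pr\bigl[\|f\|_k\le B_t^{\min}\text{ for all }t\le T\bigr]\ge1-\sum_{s\le T}(\gamma_s+\kappa_s). \tag{4}
$$
*If $\mathbb P$ depends neither on the iteration nor on the data, and $\gamma_s=\gamma$ for all $s$, then also*
$$
\Pr\bigl[V(B_t^{\min})\le\gamma\text{ for all }t\le T\bigr]\ge1-\sum_{s\le T}\kappa_s. \tag{5}
$$

*Proof.* (Idea) Apply Theorem 1 to each fresh estimate and take a union bound. The details are in Appendix A.2. $\square$

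For example, $\kappa_s=\kappa/(s(s+1))$ gives confidence $1-\kappa$ in (5) for all iterations together. Proposition 1 with $\kappa=\Phi(1)$ shows that the loss $T\kappa$ for constant parameters is sharp to first order.

## 4 RELATED WORK

We now compare the proof of Theorem 1 with the other routes known to us.

The source relies on Theorem 2.1 of Campi and Garatti (2011), which treats convex programs in any dimension. To apply it, the source takes the sampled norms to be almost surely distinct. Assumption 2 does not imply this, and our proof does not need it. The scalar bound is also known in control (Alamo et al., 2018, Property 3), and Dietrich et al. (2026) relate scenario discarding to conformal prediction. Calafiore (2026) obtains the scalar law from a general moment identity, the Hausdorff moment theorem, and the beta–binomial identity, with ties excluded or broken.

In statistical terms, $X_{(m-r)}$ is a one-sided tolerance limit in the sense of Wilks (1941). Scheffé and Tukey (1945) extended such limits to arbitrary distributions. The idea of reducing to uniform variables belongs to that literature, and (2) is the standard quantile transformation (Shorack and Wellner, 1986, Chapter 1). The usual derivation identifies the beta law of a uniform order statistic and compares with it when atoms are present; see Hulsman (2022) and Angelopoulos et al. (2024, Section 4.1). To reach the condition in Algorithm 1, one must then convert a beta integral into a binomial sum. In (3), the sum arises directly as the law of a count.

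The closest earlier argument, and the simplest self-contained one we know, is that of Vovk (2012, Propositions 2a and 2b, and Lemma 1 of the arXiv version). It also counts samples beyond a level, and we owe that idea to it. It locates a critical value, brackets the target probability between the masses with and without that value, and checks the failure criterion in both resulting cases. The count it obtains has a success probability that may exceed the target. A further lemma, proved by differentiation, shows that the binomial distribution function decreases in that probability. We count the uniform variables instead, so the success probability is exactly $\gamma$ for every law. This removes the bracketing, the case distinction, and the lemma.

The iteration-dependent confidence levels in Corollary 1 are a standard device, which Tokmak et al. (2025b) use for scenario bounds on measurement noise. Tokmak et al. (2026) state their safety guarantee per iteration. We are not aware of an earlier statement of Proposition 1.

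## 5 LIMITATIONS

Our proof is built from classical ingredients and yields no new tolerance inequality. The saving is large relative to the source and modest relative to Vovk (2012).

The guarantee rests on Assumption 2, which models $\|f\|_k$ as random, so it is not a worst-case statement about a fixed function. Proposition 1 shows that the stated assumptions do not support the running minimum. It does not measure how the source's particular sampler and network behave in practice. Finally, we do not reprove the source's Theorems 2 and 3 on confidence intervals and safety. Their proofs rely on the running-minimum claim and would need a replacement for it, such as (4).

## 6 CONCLUSIONS

The main theorem of Tokmak et al. (2025a) depends on one property of their estimator: at most $r$ sampled norms exceed it. If such a threshold is violated with probability above $\gamma$, then at most $r$ of $m$ uniform variables lie below $\gamma$, which happens with probability at most $\kappa$. This proves the theorem for every law of the norms and every preliminary estimate. A minimum over iterations loses this property and needs a separate error budget for each iteration.

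## References

Alamo, T., Manzano, J. M., and Camacho, E. F. (2018). Robust design through probabilistic maximization. In *Uncertainty in Complex Networked Systems*. Birkhäuser.

Angelopoulos, A. N., Barber, R. F., and Bates, S. (2024). Theoretical foundations of conformal prediction. arXiv:2411.11824.

Calafiore, G. C. (2026). Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355.

Campi, M. C. and Garatti, S. (2011). A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *Journal of Optimization Theory and Applications*, 148(2):257–280.

Dietrich, E., Krasowski, H., and Arcak, M. (2026). Probably approximately correct guarantees for data-driven reachability analysis: a theoretical and empirical comparison. arXiv:2604.02953.

Hulsman, R. (2022). Distribution-free finite-sample guarantees and split conformal prediction. arXiv:2210.14735.

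Scheffé, H. and Tukey, J. W. (1945). Non-parametric estimation. I. Validation of order statistics. *Annals of Mathematical Statistics*, 16(2):187–192.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.

Sui, Y., Gotovos, A., Burdick, J., and Krause, A. (2015). Safe exploration for optimization with Gaussian processes. In *International Conference on Machine Learning*, 997–1005.

Tokmak, A., Krishnan, K. G., Schön, T. B., and Baumann, D. (2025a). Safe exploration in reproducing kernel Hilbert spaces. In *International Conference on Artificial Intelligence and Statistics*. arXiv:2503.10352.

Tokmak, A., Schön, T. B., and Baumann, D. (2025b). Safe Bayesian optimization across noise models via scenario programming. arXiv:2512.11580.

Tokmak, A., Karvonen, T., Schön, T. B., and Baumann, D. (2026). Safe learning-based control via function-based uncertainty quantification. arXiv:2604.01173.

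Vovk, V. (2012). Conditional validity of inductive conformal predictors. In *Asian Conference on Machine Learning*. Extended version: arXiv:1209.2673.

Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*, 12(1):91–96.

## A PROOFS

This appendix proves the two results of Section 3.3. Theorem 1 depends on neither.

### A.1 Proof of Proposition 1

**The instance.** Take $\mathcal A=\{0,1\}$ and the triangular kernel $k(a,a')=\max\{0,1-|a-a'|\}$. Let $Z$ and all $Z_{s,j}$ be independent and uniform on $(0,1)$, and set
$$
f=Z\,k(\cdot,1),\qquad \rho_{s,j}=Z_{s,j}\,k(\cdot,1).
$$
Use $a_s=0$, $\epsilon_s=0$, and $R_s=0$ for all $s$. The last choice is admissible because the source claims its guarantees regardless of the preliminary estimate.

Assumption 1 holds. Since $k(0,1)=0$, every measurement is zero and every $\rho_{s,j}$ interpolates the data. Since $k(1,1)=1$, we have $\|f\|_k=Z$ and $\|\rho_{s,j}\|_k=Z_{s,j}$. The data are deterministic, so Assumption 2 holds with $\mathbb P$ uniform on $(0,1)$. In particular, $V(b)=1-b$ on $[0,1]$.

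**The confidence.** As $R_s=0$, Step 1 selects $\ell=r$, and $\widehat B_s$ is the $(r+1)$-th largest of $Z_{s,1},\dots,Z_{s,m}$. Therefore $V(\widehat B_s)\le\gamma$ holds exactly when more than $r$ of these variables lie in $[1-\gamma,1)$. This event has probability $1-\Phi(r)$, and the events for different $s$ are independent. Because $V(B_t^{\min})=\max_{s\le t}V(\widehat B_s)$, we obtain
$$
\Pr[V(B_t^{\min})\le\gamma]=(1-\Phi(r))^t .
$$
This tends to zero since $\Phi(r)>0$. If $\kappa=\Phi(1)$, then $r=1$, and the confidence is $(1-\kappa)^t<1-\kappa$ for $t\ge2$. $\square$

### A.2 Proof of Corollary 1

Write $D_s$ for the data at iteration $s$ and $V^{(s)}$ for the conditional tail function of $\|f\|_k$ given $D_s$. Theorem 1, applied with previous estimate zero, gives
$$
\Pr\bigl[V^{(s)}(\widehat B_s)>\gamma_s\mid D_s\bigr]\le\kappa_s. \tag{6}
$$
Given $D_s$, the estimate $\widehat B_s$ is a function of the norms sampled at iteration $s$, so it is independent of $\|f\|_k$. Hence
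$$
\Pr\bigl[\|f\|_k>\widehat B_s\mid D_s\bigr]
=\mathbb E\bigl[V^{(s)}(\widehat B_s)\mid D_s\bigr]\le\gamma_s+\kappa_s .
$$
The event in (4) fails only if $\|f\|_k>\widehat B_s$ for some $s\le T$. Averaging over $D_s$ and summing over $s$ proves (4).

Under the additional hypothesis, $V^{(s)}=V$ and $V(B_t^{\min})=\max_{s\le t}V(\widehat B_s)$. The event in (5) then fails only if $V(\widehat B_s)>\gamma$ for some $s\le T$. Averaging (6) over $D_s$ and summing over $s$ proves (5). $\square$
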